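\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\tod}{\stackrel{\mathcal D}{\rightarrow}}
\newcommand{\head}[1]{\vskip 4mm\noindent #1\par\vskip 2mm}
\newcommand{\bib}{\vskip 2mm\noindent}

\begin{document}

\noindent LOG-DETERMINANT ESTIMATION AND TEST FOR NONLINEAR REGRESSION WITH GENERAL NOISE AND MANY RESPONSES
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

A nonlinear regression with $d$ responses and $n$ observations can be fitted by minimising the log-determinant of the residual covariance matrix. The classical limit theory takes $d$ fixed and the noise square integrable. For models with an intercept and random inputs independent of the noise, we extend it to all dimensions with $n-d\to\infty$, without requiring the noise to have moments or to be serially independent. If no observation dominates, the estimator is asymptotically normal, and the test statistic is asymptotically $\chi^2$ once its factor $n$ is replaced by $n-d-1$. These results hold in the whole range for the minimiser near a pilot estimator. They hold for the global minimiser under further conditions which allow every limiting ratio $d/n<1$. For Gaussian noise the efficiency relative to generalised least squares with known covariance is asymptotically $1-d/n$, and no estimator does better uniformly in the covariance.

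\head{1. INTRODUCTION}

We observe pairs $(Y_t,Z_t)$, $1\le t\le n$, with $Y_t\in\mathbb R^d$ and
\begin{equation}\label{model}
Y_t=b+F_{w^0}(Z_t)+\varepsilon_t ,
\end{equation}
where
\begin{itemize}
\item the inputs $Z_t$ are i.i.d.\ copies of a variable $Z$;
\item $w^0$ lies in a fixed compact set $\cW\subset\mathbb R^K$, and $b\in\mathbb R^d$ is a free intercept, such as the output bias of a multilayer perceptron (MLP);
\item the array $(\varepsilon_1,\dots,\varepsilon_n)$ is independent of the inputs. It may be heavy tailed, serially dependent, non-stationary or deterministic.
\end{itemize}
The dimension $d$, the function $F$, the point $w^0$ and all the laws may depend on $n$. Let $S(w)$ be the centred matrix of sums of squares and products of the residuals $Y_t-F_w(Z_t)$, and put
\[
U_n(w)=\log\det\big(S(w)/n\big),\qquad m=n-d-1 .
\]
The function $U_n$ is the determinant criterion of Box and Draper (1965), minimised over $b$.

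\head{1.1. EFFICIENT ESTIMATION}

Suppose first that $d$ is fixed and the noise is i.i.d.\ with covariance $\Gamma_0$. Rynkiewicz (2008, Theorem 2) proved that the minimiser of the log-determinant has the same normal limit as generalised least squares (GLS) with $\Gamma_0$ known. He assumes two moments of the noise and three derivatives of $F$. See Gallant (1987) for the earlier theory, and Rynkiewicz (2016) for least squares without identifiability.

The results we know for growing $d$ concern linear models. Bai, Choi and Liao (2021) and Tan et al.\ (2021) approach GLS by assuming that the covariance or its inverse is sparse. Jain and Tewari (2015) leave the covariance unrestricted and obtain error bounds for light-tailed data. In Gaussian linear problems where the weights come from an independent Wishart matrix, a loss factor of about $1-d/n$ is well known (Reed et al.\ (1974), Dodelson and Schneider (2013)).

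We obtain the limit law of the minimiser of $U_n$ in the nonlinear model (\ref{model}). The usual proof rests on a law of large numbers for $S(w)/n$, which is unavailable when $d$ is comparable to $n$ or the variance is infinite. We condition on the noise and use the randomness of the inputs. The idea that the design can make a regression test insensitive to the error law goes back at least to Box and Watson (1962). It works here because the minors of the residual matrix are affine in each row, which gives an expansion of $U_n$ with constants free of the dimension. For Gaussian noise we find that the equivalence with GLS holds exactly when $d/n\to0$, and we prove that the loss beyond this range is unavoidable in the minimax sense.

\head{1.2. TESTING THE NUMBER OF PARAMETERS}

For $0\le q<K$, let $\Theta_q$ be the set of $w$ whose last $K-q$ coordinates vanish. To test $H_0:w^0\in\Theta_q$ we use
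\[
T_n=m\Big(\min_{\cV_n\cap\Theta_q}U_n-\min_{\cV_n}U_n\Big),
\]
where the search region $\cV_n$ is $\cW$ or a ball around a pilot estimator. Rynkiewicz (2008, Theorem 3) uses the factor $n$ and obtains a $\chi^2_{K-q}$ limit for fixed $d$. Corrections for the dimension are known in linear models. Bartlett (1938), Bai et al.\ (2013) and He et al.\ (2021) treat the unconstrained model, where the number of tested coefficients grows with $d$. Hausman and Kuersteiner (2008) give an Edgeworth correction for feasible GLS. We show that the single factor $m$ gives the $\chi^2_{K-q}$ limit, with no correction depending on the law of the noise.

\paragraph{Organisation of the paper.}
Section 2 states the results on consistency, asymptotic normality, the test and optimality. Section 3 gives examples and Section 4 concludes. All the general proofs are in the appendix.

\head{2. ASYMPTOTIC PROPERTIES}

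We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, $|u|_A^2=u^TAu$, and $\preceq$ for the order of symmetric matrices. Positive constants $c,C$ do not depend on $n$ and may change from line to line. Set $S=S(w^0)$, $\tilde\varepsilon_t=\varepsilon_t-\bar\varepsilon$ and
\[
f_w=F_w-F_{w^0}-E\big(F_w(Z)-F_{w^0}(Z)\big),\qquad
\Sigma_w=E\big(f_w(Z)f_w(Z)^T\big).
\]

\paragraph{Conditions for the consistency (C).}
\begin{enumerate}
\item $m\to\infty$, and $S$ is invertible with probability tending to one. The set $\cW$ contains a ball of fixed radius around $w^0$, and $w\mapsto F_w(z)$ is continuous.
\item There are a fixed $p>K$ with $p\ge4$ and a deterministic matrix $\Lambda=\Lambda_n\succeq0$ such that, for all $u,w,w'$,
\[
\|u^T(f_w-f_{w'})(Z)\|_p\le|u|_\Lambda\,|w-w'| .
\]
\item Put $\lambda_n=\tr(S^{-1}\Lambda)$ and $\tau(w)=\tr(S^{-1}\Sigma_w)$. Then $m^2\lambda_n\to\infty$ in probability, and
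\[
\tau(w)\ge\kappa_n\lambda_n|w-w^0|^2\quad\text{for all }w,
\]
where $\kappa_n\ge 0$ is a function of the noise with $1/\kappa_n=O_P(1)$.
\end{enumerate}
Condition (C)-3 says that the information diverges and that the model is identifiable in the metric $S^{-1}$.

We call a random vector $\zeta$ \emph{spread relative to} $A\succeq0$ if
\[
P\big(|u^T\zeta-z|\le s|u|_A\big)\le\psi(s)\quad\text{whenever } |u|_A>0,\ z\in\mathbb R,\ s>0,
\]
for a fixed function $\psi$ with $\psi(0+)=0$. This requires no moments. We call the model \emph{sub-Gaussian} if $E\exp\big(c\,(u^Tf_w(Z))^2\big)\le2$ whenever $|u|_{\Sigma_w}\le1$.

\paragraph{Conditions on the search region (S).}
The estimator $\hat W_n$ is a minimiser of $U_n$ on $\cV_n$, and \emph{one} of the following holds. Here $\gamma>0$ is any fixed number.
\begin{enumerate}
\item $\cV_n=\cW$, and $\lambda_n\to0$ in probability.
\item $\cV_n=\cW$, $m\ge\gamma n$, the model is sub-Gaussian, each $f_w(Z)$ is spread relative to $\Sigma_w$, and $P(\lambda_n\le n^C)\to1$.
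\item $\cV_n=\cW$, $m\ge\gamma n$, the model is sub-Gaussian, and the $\varepsilon_t$ are independent and spread relative to a positive definite $\Gamma$ with $\tr(\Gamma^{-1}\Lambda)\le Cn$.
\item $\cV_n=\{w\in\cW:|w-\bar W_n|\le r_n\}$, where $|\bar W_n-w^0|=o_P(r_n)$, and $\lambda_nr_n^2\to0$ and $m^2\lambda_nr_n^2\to\infty$ in probability.
\end{enumerate}
If each response carries a comparable signal and the noise is standard Gaussian, $\lambda_n$ is of order $d/m$. Then (S)-1 means $d=o(n)$, while (S)-2 and (S)-3 allow $d$ proportional to $n$. In the same situation (S)-4 holds whenever $m\to\infty$, for any $\sqrt n$-consistent pilot $\bar W_n$ and $r_n=m^{1/4}d^{-1/2}$.

\paragraph{Theorem 1.}
\emph{Under (C) and (S), $|\hat W_n-w^0|=O_P\big(1/(m\sqrt{\lambda_n})\big)=o_P(1)$.}

\paragraph{Conditions for the asymptotic normality (AN).}
\begin{enumerate}
\item There are a $d\times K$ matrix $\dot f(Z)$ and a fixed function $\omega$ with $\omega(0+)=0$ such that
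\[
\|u^T(f_{w^0+\delta}-\dot f\delta)(Z)\|_2\le\omega(|\delta|)\,|\delta|\,|u|_\Lambda .
\]
\item $\ell_n:=\lambda_n^{-1}\max_t|S^{-1}\tilde\varepsilon_t|_\Lambda^2\to0$ in probability.
\end{enumerate}
The $n$ numbers $|S^{-1}\tilde\varepsilon_t|^2_\Lambda$ sum to $\lambda_n$, so (AN)-2 says that no observation dominates. It holds if the largest leverage $\tilde\varepsilon_t^TS^{-1}\tilde\varepsilon_t$ tends to zero. It also holds if the largest eigenvalue of $S^{-1}\Lambda$ is negligible compared with its trace.

With $E_Z$ denoting expectation over $Z$ only, define
\[
J_n=E_Z\big(\dot f(Z)^TS^{-1}\dot f(Z)\big),\qquad
\xi_n=J_n^{-1/2}\sum_{t=1}^n\dot f(Z_t)^TS^{-1}\tilde\varepsilon_t .
\]

\paragraph{Theorem 2.}
\emph{Under (C), (S) and (AN)-1,
\begin{equation}\label{est}
m\,J_n^{1/2}(\hat W_n-w^0)=\xi_n+o_P(1).
\end{equation}
Given the noise, $\xi_n$ has mean zero and identity covariance. If (AN)-2 also holds, then $mJ_n^{1/2}(\hat W_n-w^0)\tod\mathcal N(0,\Id)$.}

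\paragraph{Theorem 3.}
\emph{Under (C), (S), (AN)-1 and $H_0$,
\begin{equation}\label{test}
T_n=|\Pi_n\xi_n|^2+o_P(1),
\end{equation}
where $\Pi_n$ is the orthogonal projection onto $(J_n^{1/2}\Theta_q)^\perp$. In particular, $\limsup P(T_n>z)\le(K-q)/z$ for $z>0$. If (AN)-2 also holds, then
\[
T_n\tod\chi^2_{K-q},
\]
and the statistic with $n$ in place of $m$ has this limit if and only if $d/n\to0$.}

\vskip 3mm
For i.i.d.\ noise with two moments, the conditions involving $S$ follow from conditions on population quantities.

\paragraph{Corollary 1.}
\emph{Let the $\varepsilon_t$ be i.i.d.\ and centred, with positive definite covariance $\Gamma_0$. Put $\nu_n=\tr(\Gamma_0^{-1}\Lambda)$ and $I(\Gamma)=E(\dot f^T\Gamma^{-1}\dot f)$. Assume (C)-1, (C)-2, (AN)-1, $m\nu_n\to\infty$ and $\tr(\Gamma_0^{-1}\Sigma_w)\ge c\nu_n|w-w^0|^2$ for all $w$. Then (C)-3 and (AN)-2 hold, and $\lambda_n$ is of exact order $\nu_n/m$ in probability, in each of the following cases:
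\begin{itemize}
\item[(a)] $m\ge\gamma n$, $\varepsilon_1$ is spread relative to $\Gamma_0$, and the variables $(u^T\varepsilon_1)^2/|u|^2_{\Gamma_0}$ are uniformly integrable in $u$ and $n$;
\item[(b)] the noise is Gaussian.
\end{itemize}
In case (b), under (S),}
\begin{equation}\label{gauss}
\sqrt m\,I(\Gamma_0)^{1/2}(\hat W_n-w^0)\tod\mathcal N(0,\Id).
\end{equation}

\paragraph{Optimality.}
When $\Gamma_0$ is known, the Gaussian information bound is $(nI(\Gamma_0))^{-1}$, the asymptotic covariance of GLS. By (\ref{gauss}) the relative efficiency of $\hat W_n$ is $m/n$. The next theorem shows that this is the price of not knowing $\Gamma_0$. Let $P_{w,b,\Gamma}$ be the law of the data with i.i.d.\ $\mathcal N(0,\Gamma)$ noise, and let $I^1$ be the covariance matrix of the first row of $\dot f(Z)$.

\paragraph{Theorem 4.}
\emph{Assume (C)-1, (C)-2, (AN)-1, $\Lambda_{11}\le C$ and $I^1\succeq c\,\Id$. For any estimators $\tilde W_n$ and any $z>0$,
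\[
\lim_{R\to\infty}\limsup_{n\to\infty}\ \inf\ P_{w,b,\Gamma}\big(m|\tilde W_n-w|^2_{I(\Gamma)}\le z\big)\le P(\chi^2_K\le z),
\]
where the infimum is over $|w-w^0|\le R/\sqrt m$, $b\in\mathbb R^d$ and $1\le\tr\Gamma^{-1}\le2$.}

\vskip 3mm
This is a worst-case statement. It does not rule out gains from shrinkage at particular covariances.

\paragraph{Fixed dimension.}
When the model does not change with $n$, the intercept and the $p$th moments can be dispensed with. In the next statement we remove $b$ and all centring. Thus $f_w=F_w-F_{w^0}$, $\tilde\varepsilon_t=\varepsilon_t$, $S(w)$ is uncentred, and $m=n-d$.

\paragraph{Proposition 1.}
\emph{Let $d$, $F$, the law of $Z$ and the interior point $w^0$ be fixed, and let the model be identifiable. Suppose that $|F_w(z)-F_{w'}(z)|\le g(z)|w-w'|$ with $Eg(Z)^2<\infty$, and that $F_w(z)$ has a derivative $\dot f(z)$ at $w^0$ with $E(\dot f^T\dot f)$ invertible. Let the noise be independent of the inputs. Suppose that the condition number of $S$ and the vector $S^{-1/2}\sum_t\varepsilon_t$ are $O_P(1)$, and that $\tr S\to\infty$ and $n^{-2}\tr S\to0$ in probability. Then (\ref{est}) and, under $H_0$, (\ref{test}) hold with $\cV_n=\cW$.}

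\vskip 3mm
For centred, square integrable i.i.d.\ noise, $S/n\to\Gamma_0$, $mJ_n\to I(\Gamma_0)$ and $\xi_n\tod\mathcal N(0,\Id)$. So for convex $\cW$ we recover Theorems 2 and 3 of Rynkiewicz (2008), whose proofs also use the independence of noise and inputs. His conditions on the second and third derivatives are not needed.

\head{3. EXAMPLES}

\head{3.1. A PERCEPTRON SHARED BY MANY SITES}

\paragraph{The model.}
Let $Z=(Z^1,\dots,Z^d)$, where the $Z^j$ are i.i.d.\ bounded vectors with a fixed density. Let the $j$th coordinate of $F_w(Z)$ be $g_w(Z^j)$, where $g_w$ is a fixed MLP with $\tanh$ units and no output bias, and let $w^0$ be a fixed interior point. Assume that $g_w-g_{w^0}$ is non-constant for $w\ne w^0$ in $\cW$, and that $v^T\nabla_wg_{w^0}$ is non-constant for $v\ne0$. These are the usual conditions for a minimal network (Sussmann (1992), Fukumizu (1996)).

Hoeffding's inequality and Taylor's formula give (C)-2 and (AN)-1 with $\Lambda=C\,\Id$. Moreover $\Sigma_w=\sigma_w^2\Id$, with $\sigma_w\ge c|w-w^0|$ by compactness. So the model is sub-Gaussian, and the inequality in (C)-3 holds for every invertible $S$.

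To see that $f_w(Z)$ is spread, consider the standardised variables $(g_w-g_{w^0})(Z^1)$ and their limits as $w\to w^0$. They form a uniformly bounded family, compact in $L^2$. Each is a non-constant analytic function of $Z^1$ and so has no atom. By compactness their concentration functions are bounded by one function $\psi_1$ with $\psi_1(0+)=0$. For a unit vector $u$, if some $|u_j|\ge\sqrt s$, condition on the other coordinates. Otherwise use the Berry--Esseen bound. This gives $\psi(s)=\psi_1(\sqrt s)+C\sqrt s$.

\paragraph{Results.}
Let $m\ge\gamma n$. By (S)-2, Theorem 1 and the expansions (\ref{est}) and (\ref{test}) hold for the global minimiser and \emph{every} noise array, independent of the inputs, such that
\[
n^2\tr S^{-1}\to\infty\ \text{ in probability},\qquad P(\tr S^{-1}\le n^C)\to1 .
\]
The normal and $\chi^2$ limits follow if, for instance, the condition number of $S$ is $o_P(d)$.

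For Gaussian noise, (\ref{gauss}) holds along every sequence of covariances with $1\le\tr\Gamma_0^{-1}\le n^C$. The bounds above are uniform for true parameters close to $w^0$. Hence $\hat W_n$ attains the bound of Theorem 4 and is asymptotically minimax over this class.

Finally, let the noise have i.i.d.\ standard Cauchy entries, and let $d\to\infty$. Then (S)-3 holds with $\Gamma=\Id$. We have $\tr S^{-1}\ge\sum_j1/S_{jj}$, and the independent events $\{S_{jj}\le n^2\}$ have probability at least $c$. Theorem 1 therefore gives $\hat W_n-w^0=O_P(d^{-1/2})$, although the noise has no mean.

\head{3.2. THE CONDITION $n-d\to\infty$ IS NEEDED}

Take $F_w(z)=(wz,0,\dots,0)^T$, $w^0=0$, $q=0$, a standard normal $Z$, and i.i.d.\ $\mathcal N(0,\sigma_n^2\Id)$ noise with $\sigma_n\to0$. Up to a factor free of $w$, $\det S(w)$ is the residual sum of squares of $Y^1-wZ$ regressed on $1,Y^2,\dots,Y^d$. If $m\ge1$ is fixed, $T_n$ therefore converges in law to $m\log(1+t_m^2/m)$, where $t_m$ is a Student variable. This law is not $\chi^2_1$.

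\head{4. CONCLUSION}

The limit theory of the log-determinant criterion does not depend on estimating the noise covariance consistently, or even on its existence. The effect of $d$ responses is to replace $n$ by $n-d-1$, both in the test and, for Gaussian noise, in the minimax variance.

Some cases are not covered. Apart from the $d$ intercepts, the number of parameters is fixed, so an MLP with free output weights is treated only for bounded $d$. The independence of inputs and noise excludes autoregressions. When $d/n\to1$ and $\lambda_n$ does not tend to zero, we treat only the minimiser near a pilot estimator.

\head{5. APPENDIX}

\paragraph{Preliminaries.}
Unless stated otherwise we condition on the noise. After discarding a noise event of arbitrarily small probability, we may assume that $S$ is invertible, that $\kappa_n\ge\kappa>0$, and that $m^2\lambda_n$ exceeds a deterministic sequence tending to infinity. Our bounds are uniform over such values of the noise. Write $\lambda=\lambda_n$ and
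\[
x=x(w)=\sqrt\lambda\,|w-w^0| .
\]
Let $\cE$ and $D=D(w)$ be the $n\times(d+1)$ matrices with rows
\[
e_t^T=(n^{-1/2},\ \tilde\varepsilon_t^TS^{-1/2}),\qquad D_t^T=(0,\ f_w(Z_t)^TS^{-1/2}),
\]
and put $X=\cE-D$. The columns of $\cE$ are orthonormal. Projecting the other columns of $X$ orthogonally to the first one gives
\[
U_n(w)-U_n(w^0)=\log\det X^TX .
\]
The $D_t$ are i.i.d.\ and centred, with $E|D_t|^2=\tau(w)$. They satisfy (C)-2 with the matrix $\Lambda'=\operatorname{diag}(0,S^{-1/2}\Lambda S^{-1/2})$, whose trace is $\lambda$. Minkowski's inequality in $L^{p/2}$ gives
\begin{equation}\label{lip}
\|D_t(w)-D_t(w')\|_p\le\sqrt\lambda\,|w-w'| .
\end{equation}
Complete $\cE$ to an orthogonal matrix $(\cE,\cE_\perp)$. Then $Q=\cE_\perp\cE_\perp^T$ is a projection of rank $m$. With adj denoting the adjugate, put
\[
M=\cE^TD,\quad N=\cE_\perp^TD,\quad a=\det(\Id-M),\quad B=N\operatorname{adj}(\Id-M).
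\]
We have $X^TX=(\Id-M)^T(\Id-M)+N^TN$. For $a\ne0$ its determinant is $a^2\det(\Id+B^TB/a^2)$, so
\begin{equation}\label{det}
a^2+|B|^2\le\det X^TX\le a^2\exp(|B|^2/a^2).
\end{equation}
The lower bound extends to $a=0$ by continuity.

We use Kolmogorov's chaining bound in the following form. Let $V$ be a continuous process with values in a Euclidean space, indexed by a subset of a ball of radius $r$ in $\mathbb R^K$. If $\|V_w-V_{w'}\|_p\le L|w-w'|$ and $p>K$, then for $0<\theta\le2$,
\begin{equation}\label{chain}
\Big\|\sup_{|w-w'|\le\theta r}|V_w-V_{w'}|\Big\|_p\le C(K,p)\,Lr\,\theta^{1-K/p}.
\end{equation}
The constant does not depend on the target space, since the largest of the $C2^{jK}$ links at scale $2^{-j}r$ has $L^p$ norm at most $CLr2^{-j(1-K/p)}$.

\paragraph{Proof of Theorem 1.}
We prove the bound for any $\tilde W\in\cV_n$ such that $U_n(\tilde W)\le U_n(w^0)$ with probability tending to one. We first treat the region where $x$ is small, and then exclude the rest of $\cW$.

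The first lemma is a form of hypercontractivity for multilinear polynomials (see Krakowiak and Szulga (1988)). Its one-step inequality is that of Rio (2009).

\paragraph{Lemma 1.}
\emph{Let $\zeta_1,\dots,\zeta_n$ be independent centred vectors with $\|u^T\zeta_t\|_p\le|u|_A$ for all $u$. Let $g_t$ be i.i.d.\ $\mathcal N(0,(p-1)A)$. If $\Psi$ takes values in a Hilbert space and is affine in each argument, then $\|\Psi(\zeta_1,\dots,\zeta_n)\|_p\le\|\Psi(g_1,\dots,g_n)\|_2$.}

\paragraph{Proof:}
Let $v\ne0$ be deterministic and $V$ centred, and put $\phi(s)=E|v+sV|^p$. Then $\phi>0$, $\phi'(0)=0$ and, by H\"older's inequality, $\phi''\le p(p-1)\phi^{1-2/p}\|V\|_p^2$. Hence $(\phi^{2/p})''\le2(p-1)\|V\|_p^2$, and
\[
\|v+V\|_p^2\le|v|^2+(p-1)\|V\|_p^2 .
\]
This is also true for $v=0$. For a linear map $L$, Minkowski's inequality in $L^{p/2}$ gives $(p-1)\|L\zeta_1\|_p^2\le E|Lg_1|^2$. This proves the case $n=1$. In general, apply this case to $\zeta_n$ given the other vectors. Then apply the induction hypothesis to $\Psi(\cdot,g_n)$, viewed as taking values in the Hilbert space of square integrable functions of $g_n$. $\blacksquare$

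\paragraph{Lemma 2.}
\emph{Let $x_n\to0$ and put $y=\max(x,1/m)$. Uniformly over the $w$ with $x\le x_n$,}
\begin{gather*}
\tr M=O_P(1)\,y\sqrt{my},\qquad |N|^2/m-\tau(w)=o_P(1)\,y^2,\\
|a-1+\tr M|+m^{-1/2}|B-N|=o_P(1)\,y .
\end{gather*}

\paragraph{Proof:}
The entry $B_{ij}$ is the determinant of $\Id-M$ with its $j$th row replaced by the $i$th row of $N$. So $a$ and each $B_{ij}$ have the form $\pm\det\sum_tv_t(e_t-D_t)^T$ with deterministic $v_t$. Each $D_t$ enters through a matrix of rank one. Therefore $\Psi(D)=(a,B/\sqrt m)$ is affine in each row of $D$, and so is its homogeneous part $\Psi_k$ of degree $k$. We have $\Psi_0=(1,0)$ and $\Psi_1=(-\tr M,N/\sqrt m)$.

\subparagraph{Gaussian rows.}
Replace $D$ by a matrix $G$ with i.i.d.\ $\mathcal N(0,\Lambda')$ rows. The rows of $M$ and $N$ are then i.i.d.\ with the same law. By an orthogonal change of basis we may assume $\Lambda'=\operatorname{diag}(\mu_j)$, so that all their entries are independent. The degree $k$ part of $a$ is $(-1)^k\sum_{|T|=k}\det M_{TT}$. For each $T$ it contains $k!$ monomials of second moment $\prod_{j\in T}\mu_j$, and all these monomials are orthogonal. The same holds for $B_{ij}$, with the sum restricted to $T\ni j$. Summing over $i\le m$ and over $j$,
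\[
E|\Psi_k(G)|^2=(1+k)\,k!\sum_{|T|=k}\prod_{j\in T}\mu_j\le(1+k)\lambda^k .
\]

\subparagraph{General rows.}
Let $w,w'$ lie within distance $r$ of $w^0$, and put $r'=|w-w'|$ and $\rho=\sqrt\lambda\,r$. Apply Lemma 1 to the pairs $(D_t(w'),D_t(w)-D_t(w'))$, with $A=2\operatorname{diag}(r^2\Lambda',r'^2\Lambda')$. If $G'$ is an independent copy of $G$, then $E(\Psi_k(rG+r'G')\mid G)=\Psi_k(rG)$. Hence, for $k\ge1$,
\begin{align}
\|\Psi_k(D(w))-\Psi_k(D(w'))\|_p^2
&\le(2p)^k\,E|\Psi_k(rG+r'G')-\Psi_k(rG)|^2\notag\\
&=(2p)^k\big((r^2+r'^2)^k-r^{2k}\big)E|\Psi_k(G)|^2\notag\\
&\le(C\rho)^{2k}(r'/r)^2.\label{incr}
\end{align}
Since $D(w^0)=0$, (\ref{chain}) gives $\|\sup_{x\le\rho}|\Psi_k|\|_p\le(C\rho)^k$. For small $\rho$ we can sum over $k$:
\begin{equation}\label{b1}
\Big\|\sup_{x\le\rho}|\Psi_1|\Big\|_p\le C\rho,\qquad
\Big\|\sup_{x\le\rho}|\Psi-\Psi_0-\Psi_1|\Big\|_p\le C\rho^2 .
\end{equation}

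\subparagraph{The quadratic term.}
The variable $|N|^2=\sum_{s,t}Q_{st}D_s^TD_t$ has mean $m\tau(w)$. The rows are independent and centred and $\sum Q_{st}^2=m$, so
\begin{equation}\label{var}
\operatorname{Var}|N|^2\le2mE|D_1|^4\le2mx^4 .
\end{equation}
Take a $\theta r$-net of $\{x\le\rho\}$ with at most $C\theta^{-K}$ points. Use (\ref{var}) at these points. Between them, use (\ref{lip}) for $\tau$, and (\ref{chain}), (\ref{incr}) and (\ref{b1}) for $N$. With $\theta=m^{-1/(2K)}$ we obtain
\begin{equation}\label{b2}
E\sup_{x\le\rho}\big||N|^2/m-\tau\big|\le C\big(\theta^{-K/2}m^{-1/2}+\theta^{1-K/p}\big)\rho^2\le Cm^{-c}\rho^2 .
\end{equation}

We may assume $x_n\ge1/m$. Consider the radii $\rho=2^j/m\le2x_n$, $j\ge0$. Each $w$ in the statement has $y\le\rho<2y$ for one of them. Divide the three bounds in (\ref{b1}) and (\ref{b2}) by $\rho\sqrt{m\rho}$, $\rho$ and $\rho^2$ respectively, and sum over $j$. The sums are $O(1)$, $O(x_n)$ and $O(m^{-c}\log m)$. Markov's inequality concludes. $\blacksquare$

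\subparagraph{The rate, given localisation.}
Suppose that $x(\tilde W)=o_P(1)$, which is immediate under (S)-1 or (S)-4. Choose $x_n\to0$ with $P(x(\tilde W)>x_n)\to0$. Use (\ref{det}), Lemma 2, $a^2\ge1+2(a-1)$ and $\tau\ge\kappa x^2$. Uniformly for $1/m\le x\le x_n$,
\[
m(\det X^TX-1)\ge(\kappa-o_P(1))(mx)^2-O_P(1)(mx)^{3/2}.
\]
The left side is not positive at $\tilde W$. Hence $m\,x(\tilde W)=O_P(1)$, as claimed.

\vskip 3mm
It remains to prove that $x(\tilde W)=o_P(1)$ under (S)-2 and (S)-3. We need a bound on a least eigenvalue. For related bounds see Koltchinskii and Mendelson (2015), Tikhomirov (2016) and Mourtada (2022). Our proof counts vertices, in the manner of the compression argument of Littlestone and Warmuth (1986).

\paragraph{Lemma 3.}
\emph{Let $m\ge\gamma n$, and let $\zeta_1,\dots,\zeta_n\in\mathbb R^d$ be independent and spread relative to $A$. With probability at least $1-e^{-n}$, $\sum_t(\zeta_t-\bar\zeta)(\zeta_t-\bar\zeta)^T\succeq cnA$, where $c$ depends only on $\gamma$ and $\psi$.}

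\paragraph{Proof:}
Suppose that the bound fails with $c=\gamma s^2/2$. Then there is a pair $(u,z)$ with $|u|_A=1/s$ and $\sum_t(u^T\zeta_t-z)^2<\gamma n/2$. The set $T$ of indices with $|u^T\zeta_t-z|\le1$ has more than $n-\gamma n/2$ elements. For all large integers $L$, the polytope
\[
\{(v,z')\in[-L,L]^{d+1}:\ |v^T\zeta_t-z'|\le1\text{ for }t\in T\}
\]
contains $(u,z)$. By convexity it has a vertex with $|v|_A\ge1/s$. This vertex is the unique solution of $d+1$ equations, chosen from at most $2n+2(d+1)\le4n$.

Fix $L$, $T$ and the equations, and condition on the at most $d+1$ vectors which appear in them. At least $m-\gamma n/2\ge\gamma n/2$ indices of $T$ remain. When $|v|_A\ge1/s$, their constraints hold independently, each with probability at most $\psi(s)$. For each $L$, such a vertex therefore exists with probability at most $2^{5n}\psi(s)^{\gamma n/2}$. This is below $e^{-n}$ for small $s$. Let $L\to\infty$ and use Fatou's lemma. $\blacksquare$

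\paragraph{Lemma 4.}
\emph{Let $m\ge\gamma n$ and let the model be sub-Gaussian. Fix $w$, $c_1>0$ and $z>0$, and let $\Sigma=ED_1D_1^T$. Outside an event of probability $Ce^{-cz^2}+Ce^{-cn}$, the inequality $X^TX\succeq c_1n\Sigma$ implies
\[
X^TX\succeq c\,\Id\quad\text{and}\quad\log\det X^TX\ge\log(1+n\tau(w))-z-C .
\]
The constants depend only on $c_1$, $\gamma$ and the sub-Gaussian constant.}

\paragraph{Proof:}
We add a ridge term and perturb the rows one at a time.

First we order the rows. Among any $n'\ge d+1+m/2$ of the vectors $e_t$, the leverages (defined with a pseudo-inverse) sum to at most $d+1$. So one of them is at most $1-\gamma/2$. By removing such vectors successively, we may assume that
\begin{equation}\label{order}
e_te_t^T\preceq(1-\gamma/2)\sum_{s\ge t}e_se_s^T\qquad(t\le m/2).
\end{equation}
This order depends only on the noise.

Put $A=\Id+n\Sigma$ and $k=\tr(n\Sigma A^{-1})\le n$. Let $X_t$ be $\cE$ with its first $t$ rows replaced by those of $X$. For a constant $\eta\in(0,1]$ chosen below, put $H_t=X_t^TX_t+\eta n\Sigma$. This matrix is almost surely invertible, because $X_tu=\cE u$ on $\ker\Sigma$.

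With probability at least $1-2e^{-n}$ we have $D^TD\preceq Cn\Sigma$ (Vershynin (2018), Theorem 4.6.1). On this event $\big||X_tu|-|u|\big|\le C\sqrt n|u|_\Sigma$ for all $t$ and $u$, and so $H_t\preceq CA$. If also $X^TX\succeq c_1n\Sigma$, the same inequality gives $A\preceq C_1X^TX$. This proves the first assertion. It also bounds the cost of the ridge:
\begin{equation}\label{ridge}
\log\det H_n-\log\det X^TX\le\eta\tr\big(n\Sigma(X^TX)^{-1}\big)\le\eta C_1k .
\end{equation}
Here $C$ and $C_1$ do not depend on $\eta$.

The determinant formula for an update of rank two gives
\[
\det H_t/\det H_{t-1}=(1-\alpha_t)^2+\beta_t,
\]
where
\[
\alpha_t=D_t^TH_{t-1}^{-1}e_t,\qquad
\beta_t=(1-e_t^TH_{t-1}^{-1}e_t)\,D_t^TH_{t-1}^{-1}D_t .
\]
The matrix $H_{t-1}$ dominates both $e_te_t^T$ and $\eta n\Sigma$. So $\beta_t\ge0$ and, given $D_1,\dots,D_{t-1}$, the variable $\alpha_t$ is centred and sub-Gaussian with variance at most $1/(\eta n)$. By Chernoff bounds, outside an event of the stated probability (with constants depending on $\eta$),
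\[
2\sum_t\alpha_t\le z,\qquad\sum_t\alpha_t^2\le C/\eta,\qquad\max_t|\alpha_t|\le1/2 .
\]
For $|\alpha|\le1/2$ and $\beta\ge0$ we have $\log((1-\alpha)^2+\beta)\ge-2\alpha-2\alpha^2+\log(1+4\beta/9)$.

For $t\le m/2$, (\ref{order}) and $H_{t-1}\preceq CA$ give $\beta_t\ge cD_t^TA^{-1}D_t$. The variables $D_t^TA^{-1}D_t$ are i.i.d., with mean $k/n\le1$ and second moment at most $C(k/n)^2$. By the inequalities of Paley--Zygmund and Hoeffding, at least $cn$ of those with $t\le m/2$ are at least $k/(2n)$, with probability $1-Ce^{-cn}$. Then $\sum_t\log(1+4\beta_t/9)\ge c_2k$, and $c_2$ does not depend on $\eta$.

Choose $\eta=\min(1,c_2/C_1)$, so that this gain covers the cost (\ref{ridge}). Summing over $t$ gives $\log\det X^TX\ge\log\det H_0-z-C$. Finally $\det H_0=\det(\Id+\eta n\Sigma)\ge\eta(1+n\tau(w))$. $\blacksquare$

\subparagraph{The hypothesis of Lemma 4.}
We claim that, for each fixed $w$, with probability at least $1-Ce^{-cn}$,
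\begin{equation}\label{low}
S(w)\succeq c_1n\Sigma_w .
\end{equation}
Minimising $|Xu|$ over the first coordinate of $u$ shows that (\ref{low}) implies $X^TX\succeq c_1n\Sigma$. Under (S)-2, (\ref{low}) is Lemma 3 for the vectors $\varepsilon_t-f_w(Z_t)$, given the noise.

Under (S)-3 the probability in the claim is unconditional. Apply Lemma 3 given the inputs to obtain $S(w)\succeq cn\Gamma$. At $w^0$ this also shows that $P(\lambda\le C)\to1$. Let $\mathcal L$ be the span of the eigenvectors of $\Gamma^{-1}\Sigma_w$ with eigenvalue above a constant $R$. Write $u=v+v'$, with $v\in\mathcal L$ and $v'$ in the span of the other eigenvectors. Since $\Sigma_w\preceq C\Lambda$,
\[
\dim\mathcal L\le Cn/R,\qquad|v'|_{\Sigma_w}^2\le R|u|_\Gamma^2 .
\]
Let $\Phi$ have rows $f_w(Z_t)^T$. For fixed $v$ with $|v|_{\Sigma_w}=1$, the Hanson--Wright inequality (Vershynin (2018), Theorem 6.2.1) gives
\[
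P\big(\big||Q\Phi v|^2-m\big|>m/4\big)\le2e^{-cn}.
\]
For large $R$, a $1/4$-net with $9^{\dim\mathcal L}$ points then yields $|Q\Phi v|^2\ge m|v|^2_{\Sigma_w}/2$ on $\mathcal L$, with probability at least $1-2e^{-cn}$. As before, $\Phi^T\Phi\preceq Cn\Sigma_w$ with probability at least $1-2e^{-n}$. Also $|Q\Phi u|\le|u|_{S(w)}$, because $Q$ annihilates the constants and the columns of the noise matrix. Hence
\[
\sqrt n|u|_{\Sigma_w}\le C|Q\Phi v|+\sqrt n|v'|_{\Sigma_w}
\le C|Q\Phi u|+C\sqrt n|v'|_{\Sigma_w}\le C|u|_{S(w)},
\]
which is (\ref{low}).

\subparagraph{Localisation.}
In both cases we may assume $\lambda\le n^C$. Take a deterministic $n^{-L}$-net of $\cW$ with $O(n^{KL})$ points. By (\ref{lip}), $\|D(w)-D(w')\|_p\le\sqrt{n\lambda}\,|w-w'|$. For a large fixed $L$, (\ref{chain}) shows that, with probability tending to one, $|D(w)-D(w')|\le n^{-2}$ whenever $|w-w'|\le n^{-L}$.

Apply (\ref{low}) and Lemma 4 with $z=\frac14\log n$ at every point of the net. The total failure probability is $O(n^{KL}e^{-c\log^2n})\to0$. If $x(w)\ge2n^{-1/4}$, the nearest net point $w'$ has $x(w')\ge n^{-1/4}$, so $n\tau(w')\ge\kappa\sqrt n$. At $w'$ we thus have $\log\det X^TX\ge\frac14\log n-C$, and the singular values of $X$ are bounded below. Passing from $w'$ to $w$ changes each of them by at most $n^{-2}$, and so changes the log-determinant by $O(1/n)$. Therefore $U_n(w)>U_n(w^0)$ for all such $w$, with probability tending to one. This gives $x(\tilde W)=o_P(1)$ and proves Theorem 1. $\blacksquare$

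\paragraph{Proof of Theorems 2 and 3.}
By (AN)-1, $\dot f\delta$ is an $L^2$ limit of difference quotients. So it is centred, $\|u^T\dot f\delta\|_p\le|u|_\Lambda|\delta|$, and $\kappa\lambda\,\Id\preceq J_n\preceq\lambda\,\Id$. The terms of $\xi_n$ are independent and centred. Since $\sum_t\tilde\varepsilon_t\tilde\varepsilon_t^T=S$, their covariances sum to $\Id$.

Put $w_h=w^0+J_n^{-1/2}h/m$ for $|h|\le R$. Then $x(w_h)\le CR/m$ and $|w_h-w^0|\to0$. With probability tending to one, all these points lie in $\cV_n$. By (AN)-1, $m^2\tau(w_h)\to|h|^2$ uniformly. Moreover $\tr M=\sum_t\tilde\varepsilon_t^TS^{-1}f_w(Z_t)$, so with $\delta=w_h-w^0$,
\[
E\big(m\tr M(w_h)-h^T\xi_n\big)^2=m^2E_Z|(f_{w_h}-\dot f\delta)(Z)|^2_{S^{-1}}\le CR^2\omega(|\delta|)^2\to0 .
\]
By (\ref{incr}) with $k=1$ and (\ref{chain}), the processes $h\mapsto m\tr M(w_h)$ are stochastically equicontinuous. The convergence is therefore uniform in probability on $|h|\le R$. Lemma 2 gives $a=1-\tr M+o_P(1/m)$ and $|B|^2=m\tau+o_P(1/m)$ there. The logarithms of both bounds in (\ref{det}) thus equal $-2\tr M+m\tau+o_P(1/m)$, and
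\begin{equation}\label{lan}
\sup_{|h|\le R}\Big|m\big(U_n(w_h)-U_n(w^0)\big)-\big(|h-\xi_n|^2-|\xi_n|^2\big)\Big|=o_P(1).
\end{equation}

By Theorem 1, $\hat h=mJ_n^{1/2}(\hat W_n-w^0)$ is $O_P(1)$, and so is $\xi_n$. Comparing the values of (\ref{lan}) at $\hat h$ and at $\xi_n$ gives $|\hat h-\xi_n|^2=o_P(1)$, which is (\ref{est}). Under $H_0$ the proof of Theorem 1 applies to the constrained minimiser too. Its local parameter ranges over the subspace $J_n^{1/2}\Theta_q$. Minimising the quadratic in (\ref{lan}) over this subspace and over $\mathbb R^K$ gives (\ref{test}). The tail bound follows from $E|\Pi_n\xi_n|^2=K-q$.

The fourth moments of the terms of $\xi_n$ sum to at most
\[
C\lambda^{-2}\sum_t|S^{-1}\tilde\varepsilon_t|_\Lambda^4\le C\ell_n .
\]
Under (AN)-2, Lyapunov's theorem shows that the conditional law of $\xi_n$ tends to $\mathcal N(0,\Id)$ in probability. As $\Pi_n$ has rank $K-q$ and depends only on the noise, both limit laws follow. Finally, $(n/m)T_n$ has the same limit as $T_n$ if and only if $n/m\to1$. $\blacksquare$

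\paragraph{Proof of Corollary 1.}
Here we do not condition on the noise. By a linear change of the responses, assume $\Gamma_0=\Id$, so that $\nu_n=\tr\Lambda$.

(a) Let $\bar\varepsilon_{-t}$ and $S_{-t}$ be computed without observation $t$. By Lemma 3, $S\succeq S_{-t}\succeq cn\,\Id$ for all $t$, with probability tending to one. So $\lambda_n\le C\nu_n/n$. By the Cauchy--Schwarz inequality and $\Sigma_w\preceq|w-w^0|^2\Lambda$,
\[
\lambda_n|w-w^0|^2\ge\tau(w)\ge\frac{(\tr\Sigma_w)^2}{\tr(S\Sigma_w)}\ge\frac{c\,\nu_n^2|w-w^0|^2}{\tr(S\Lambda)} .
\]
Since $E\tr(S\Lambda)\le n\nu_n$, this gives (C)-3 and the order of $\lambda_n$.

By the Sherman--Morrison formula, $S^{-1}\tilde\varepsilon_t$ is $S_{-t}^{-1}(\varepsilon_t-\bar\varepsilon_{-t})$ times a number in $(0,1)$. The matrix $L_t=\Lambda^{1/2}S_{-t}^{-1}$ is independent of $\varepsilon_t$, and $|L_t|^2\le C\nu_n/n^2$ on the event above. Given $L_t$, the ratio $|L_t\varepsilon_t|^2/|L_t|^2$ is a convex combination of squared unit projections of $\varepsilon_t$ (set it to zero if $S_{-t}$ is singular). These ratios are thus uniformly integrable, and their maximum is $o_P(n)$. Also $\max_t|\bar\varepsilon_{-t}|\le2|\bar\varepsilon|+2\max_t|\varepsilon_t|/n=O_P(1)$, since $d\le n$. Hence $\max_t|S^{-1}\tilde\varepsilon_t|_\Lambda^2=o_P(\nu_n/n)$, which is (AN)-2.

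(b) The matrix $S$ is Wishart with $n-1$ degrees of freedom. So $1/(u^TS^{-1}u)$ has law $\chi^2_{m+1}$ for every unit $u$. For a deterministic $A\succeq0$ and large $m$, it follows that
\[
E|m\tr(S^{-1}A)-\tr A|\le Cm^{-1/2}\tr A .
\]
Thus $m\lambda_n-\nu_n$, $mJ_n-I(\Gamma_0)$ and, for each $w$, $m\tau(w)-\tr\Sigma_w$ are all $o_P(\nu_n)$. Also $c\nu_n\Id\preceq I(\Gamma_0)\preceq\nu_n\Id$. In a small fixed ball around $w^0$, (C)-3 now follows from (AN)-1. Outside this ball it follows by a finite net, since $\sqrt{\tau/\lambda_n}$ is $1$-Lipschitz.

Given $S$, for each unit $u$ the vector $(u^TS^{-1/2}\tilde\varepsilon_t)_t$ is uniform on the unit sphere of the hyperplane orthogonal to the constants. Its coordinates have fourth moments at most $3/n^2$. By convexity $E\ell_n^2\le3/n$. Theorem 2 then gives (\ref{gauss}). $\blacksquare$

\paragraph{Proof of Theorem 4.}
We embed a scalar regression with $d$ nuisance coefficients. Let the noise be
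\[
\varepsilon_t=(\beta^T\zeta_t+\eta_t,\ V\zeta_t),
\]
where $\zeta_t\in\mathbb R^{d-1}$ and $\eta_t\in\mathbb R$ are independent standard normal variables and $V>0$. Take $b=(b_1,0,\dots,0)$, and give $(b_1,\beta)$ the prior $\mathcal N(0,L^2\Id)$. Let $Y^1\in\mathbb R^n$ contain the first responses and $Y^-$ the others. Let $Q'$ be the projection onto the orthogonal complement of the columns of the matrix with rows $(1,\zeta_t^T)$. Its rank is $m+1$.

Fix $n$ and $L$, and let $V\to\infty$. For each $\beta$, $\Gamma^{-1}\to\operatorname{diag}(1,0,\dots,0)$, so $I(\Gamma)\to I^1$ and $\tr\Gamma^{-1}$ decreases to $1$. The law of $(Z,Y^1,Y^-/V)$, averaged over the prior, tends in total variation to that of $(Z,Y^1,\zeta)$. Indeed, given the inputs and $(b_1,\beta)$, the two laws are Gaussian with the same invertible covariance, and their means differ by $O(1/V)$.

In this limit, given $(Z,\zeta)$, the vectors $Q'Y^1$ and $(\Id-Q')Y^1$ are independent and Gaussian. As $L\to\infty$, the covariance of the second tends to infinity on the range of $\Id-Q'$. So its dependence on $w$ vanishes in total variation. Both limits are uniform in $w\in\cW$, by dominated convergence and $\sup_w|F_w(z)|<\infty$.

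Choose $L=L_n$ and then $V=V_n$ large. Up to $o(1)$ in total variation, $\tilde W_n$ can then be simulated by a randomised estimator $W_n'$ based on $(Z,\zeta,Q'Y^1)$. An infimum is at most an average over the prior. So for any $z'>z$, uniformly in $w$,
\[
\inf_{b,\Gamma}P_{w,b,\Gamma}\big(m|\tilde W_n-w|^2_{I(\Gamma)}\le z\big)\le P_w\big(m|W_n'-w|^2_{I^1}\le z'\big)+o(1).
\]

Now put $w_h=w^0+(mI^1)^{-1/2}h$, and let $\phi_h\in\mathbb R^n$ contain the first coordinates of the $f_{w_h}(Z_t)$. Under $w^0$, the log-likelihood ratio of the reduced data is $\eta^TQ'\phi_h-|Q'\phi_h|^2/2$. By (AN)-1, the mean of $\phi_h^TQ'\phi_{h'}$ tends to $h^Th'$. Its variance is $O(1/m)$, as in (\ref{var}). The reduced experiments are therefore locally asymptotically normal with identity information.

In such experiments, the local asymptotic maximal risk of any estimator, for a lower semicontinuous bowl-shaped loss, is at least the expected loss of a $\mathcal N(0,\Id)$ vector (van der Vaart and Wellner (1996), Theorem 3.11.5). Apply this to the loss $1\{|h|^2>z'\}$ and let $z'\downarrow z$. $\blacksquare$

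\paragraph{Proof of Proposition 1.}
Delete the first columns of $\cE$ and $D$, put $\lambda=\tr S^{-1}$, and condition on the noise as before. We may assume that $\lambda\to0$, $m^2\lambda\to\infty$ and $|\sum_te_t|\le C$. Identifiability, the invertibility of $E(\dot f^T\dot f)$ and the bounded condition number give $\tau(w)\ge cx^2$. Inequality (\ref{det}) is unchanged. We check the conclusions of Lemma 2.

The mean $EM=(\sum_te_t)ED_1^T$ is $C\sqrt\lambda$-Lipschitz in $w$. After symmetrisation, and given the inputs, the entries of $M$ have sub-Gaussian increments of scale
\[
\sqrt\lambda\,|w-w'|\Big(\sum_t|e_t|^2g(Z_t)^2\Big)^{1/2}.
\]
The sum has mean $d\,Eg(Z)^2$. Dudley's entropy bound gives $E\sup_{x\le\rho}|M|\le C\rho$, and also the equicontinuity used for (\ref{lan}). Summing over dyadic radii, $|M|=O_P(1)y\sqrt{my}$ and $|M|=o_P(1)\sqrt y$, uniformly on $\cW$.

In polar coordinates around $w^0$, the functions $f_wf_w^T/|w-w^0|^2$ extend continuously to a compact index set, with envelope $g^2$. They form a Glivenko--Cantelli class (van der Vaart (1998), Example 19.8). Hence $|D|^2/n=\tau+o_P(1)x^2$ uniformly. For fixed $d$ and $|M|\le1$,
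\[
|a-1+\tr M|\le C|M|^2,\qquad|B-N|\le C|M||N|,\qquad|N|^2=|D|^2-|M|^2 .
\]
The three conclusions of Lemma 2 follow.

The proofs of the rate and of (\ref{lan}) now apply. The only change is that $\xi_n$ and $m\tr M(w_h)-h^T\xi_n$ are no longer centred. Since $|\sum_te_t|\le C$, their means are $O(1)$ and $o(1)$ respectively, which is all that those proofs require. $\blacksquare$

\head{BIBLIOGRAPHY}

\bib Bai, J., Choi, S. H. and Liao, Y. (2021). Feasible generalized least squares for panel data with cross-sectional and serial correlations. {\it Empirical Economics}, {\bf 60}, 309--326.

\bib Bai, Z., Jiang, D., Yao, J. and Zheng, S. (2013). Testing linear hypotheses in high-dimensional regressions. {\it Statistics}, {\bf 47}, 1207--1223.

\bib Bartlett, M. S. (1938). Further aspects of the theory of multiple regression. {\it Proceedings of the Cambridge Philosophical Society}, {\bf 34}, 33--40.

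\bib Box, G. E. P. and Draper, N. R. (1965). The Bayesian estimation of common parameters from several responses. {\it Biometrika}, {\bf 52}, 355--365.

\bib Box, G. E. P. and Watson, G. S. (1962). Robustness to non-normality of regression tests. {\it Biometrika}, {\bf 49}, 93--106.

\bib Dodelson, S. and Schneider, M. D. (2013). The effect of covariance estimator error on cosmological parameter constraints. {\it Physical Review D}, {\bf 88}, 063537.

\bib Fukumizu, K. (1996). A regularity condition of the information matrix of a multilayer perceptron network. {\it Neural Networks}, {\bf 9}, 871--879.

\bib Gallant, A. R. (1987). {\it Nonlinear statistical models}. New York: Wiley.

\bib Hausman, J. and Kuersteiner, G. (2008). Difference in difference meets generalized least squares: higher order properties of hypotheses tests. {\it Journal of Econometrics}, {\bf 144}, 371--391.

\bib He, Y., Jiang, T., Wen, J. and Xu, G. (2021). Likelihood ratio test in multivariate linear regression: from low to high dimension. {\it Statistica Sinica}, {\bf 31}, 1215--1238.

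\bib Jain, P. and Tewari, A. (2015). Alternating minimization for regression problems with vector-valued outputs. {\it Advances in Neural Information Processing Systems}, {\bf 28}.

\bib Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. {\it International Mathematics Research Notices}, {\bf 2015}, 12991--13008.

\bib Krakowiak, W. and Szulga, J. (1988). Hypercontraction principle and random multilinear forms. {\it Probability Theory and Related Fields}, {\bf 77}, 325--342.

\bib Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

\bib Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. {\it Annals of Statistics}, {\bf 50}, 2157--2178.

\bib Reed, I. S., Mallett, J. D. and Brennan, L. E. (1974). Rapid convergence rate in adaptive arrays. {\it IEEE Transactions on Aerospace and Electronic Systems}, {\bf 10}, 853--863.

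\bib Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. {\it Journal of Theoretical Probability}, {\bf 22}, 146--163.

\bib Rynkiewicz, J. (2008). Estimation and test for multidimensional regression models. arXiv:0802.2676.

\bib Rynkiewicz, J. (2016). Asymptotics for regression models under loss of identifiability. {\it Sankhy\=a A}, {\bf 78}, 155--179.

\bib Sussmann, H. J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. {\it Neural Networks}, {\bf 5}, 589--593.

\bib Tan, L., Chiong, K. X. and Moon, H. R. (2021). Estimation of high-dimensional seemingly unrelated regression models. {\it Econometric Reviews}, {\bf 40}, 830--851.

\bib Tikhomirov, K. (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. {\it Israel Journal of Mathematics}, {\bf 212}, 289--314.

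\bib van der Vaart, A. W. (1998). {\it Asymptotic statistics}. Cambridge: Cambridge University Press.

\bib van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak convergence and empirical processes}. New York: Springer.

\bib Vershynin, R. (2018). {\it High-dimensional probability}. Cambridge: Cambridge University Press.

\end{document}
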